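# Self-adaptive algorithms for quasiconvex programming without Lipschitz gradients: sharp growth thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm GDA of Thang and Hai is a gradient projection method that accepts every step and multiplies the step size by $\kappa\in(0,1)$ whenever a descent test fails. Its convergence for quasiconvex objectives is known in $\mathbb R^m$ when the gradient is globally Lipschitz. We prove that the whole sequence converges to a stationary point, weakly in any real Hilbert space, if the gradient is merely continuous and is $O(Re^{c\sqrt{\ln R}})$ on balls of radius $R$, where $c^2<\frac{16}{3}\ln\frac1\kappa$. The same holds if the Lipschitz constants of the gradient on these balls are $O(e^{c\sqrt{\ln R}})$, where $c^2<8\ln\frac1\kappa$. Both thresholds are exact: at equality, the method can diverge on the real line. We also give a rescaled step size, still without line-search or rejected steps, for which no growth rate has to be assumed.

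**Keywords:** nonconvex programming · gradient projection · quasiconvex functions · self-adaptive step-sizes · non-Lipschitz gradients

**Mathematics Subject Classification:** 90C25 · 90C26 · 65K05

## 1 Introduction

Gradient projection is among the simplest methods for minimizing a differentiable function over a convex set, and its behavior depends mainly on the step size. A constant step size is normally chosen from a Lipschitz constant of the gradient. A line-search avoids this constant, at the price of several function values per iteration. In machine learning, function values are expensive, and many objectives have no such constant. An $\ell_p$ penalty with $p\ne2$ is a simple example.

For quasiconvex objectives in finite dimension, convergence of the whole sequence under Armijo-type line-searches was obtained in [9] (Kiwiel and Murty, 1996) and [15] (Wang and Xiu, 2000). These methods discard unsuccessful trial points and need only a continuous gradient. In Hilbert spaces, [4] (Bello Cruz and de Oliveira, 2016) treats convex objectives whose gradient is uniformly continuous on bounded sets, and [5] (Goudou and Munier, 2009) studies the unconstrained quasiconvex gradient flow. Normalized methods such as [8] (Kiwiel, 2001) need neither smoothness nor a line-search, but their step lengths follow a prescribed diminishing schedule.

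Several adaptive rules avoid the line-search. For convex problems, [11] (Malitsky and Mishchenko, 2020) requires a locally Lipschitz gradient, and [13] (Oikonomidis et al., 2024) a locally Hölder one. Rules that estimate a local Lipschitz constant have been extended to a class of nonsmooth nonconvex problems in [7] (Kanzow et al., 2026). The idea of keeping a step that fails the descent test, and reducing only the next step size, appears in [10] (Konnov, 2018). A continuous gradient suffices there, but a level set must be bounded, and the method returns to an earlier point whenever it leaves that set. The conclusions concern limit points and function values.

Algorithm GDA of [14] (Thang and Hai, 2022) has no such return and needs no bounded level set. The main theorem of [14] assumes a globally Lipschitz gradient in $\mathbb R^m$. It states that the function values converge and all limit points are stationary. It also gives convergence of the whole sequence to a stationary point for quasiconvex objectives, and to a solution for pseudoconvex ones. The Lipschitz assumption is also made in the recent nonmonotone method [2] (Ansari et al., 2026).

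In this paper we determine how far that assumption can be weakened for Algorithm GDA itself. The proof in [14] rests on the fact that the test fails only finitely often. Without a Lipschitz constant, that argument is unavailable, and each failure can throw the iterate farther away. We show that the geometric decrease of the step size prevails up to an explicit growth threshold, and that it can lose at the threshold. The result holds in Hilbert spaces, without uniform continuity or weak continuity of the gradient. A rescaled variant converges for every continuously differentiable quasiconvex problem in $\mathbb R^m$ that has a solution. To our knowledge these results are new.

Section 2 fixes the setting and proves a lemma on scalar recursions. Section 3 contains the algorithms and the convergence theorems. Section 4 gives examples showing that the assumptions are sharp. Section 5 applies the results to two learning models, and Section 6 concludes.

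## 2 Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $f$ is Fréchet differentiable on an open set containing $C$. We assume that $\nabla f$ is continuous on $C$ and bounded on bounded subsets of $C$. In $\mathbb R^m$, the second property follows from the first. The problem is

$$\min_{x\in C}f(x).\tag{OP}$$

Its solution set $S$ is assumed to be nonempty. We fix $x^*\in S$ and write $f^*=f(x^*)$. A point $x\in C$ is *stationary* if $\langle\nabla f(x),z-x\rangle\ge0$ for all $z\in C$. Every solution is stationary. We write $P_C$ for the projection onto $C$, and $t^+=\max\{t,0\}$.

**Proposition 1** [3]. *The map $P_C$ is nonexpansive, and $\langle z-P_C(x),x-P_C(x)\rangle\le0$ for all $x\in\mathcal H$ and $z\in C$.*

**Definition 1** [12]. The function $f$ is

- *quasiconvex* on $C$ if all the sets $\{x\in C:f(x)\le t\}$ are convex;
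- *pseudoconvex* on $C$ if, for $x,y\in C$, the inequality $\langle\nabla f(x),y-x\rangle\ge0$ implies $f(y)\ge f(x)$.

**Proposition 2** (see [12]). *A pseudoconvex function is quasiconvex. If $f$ is quasiconvex on $C$, $x,y\in C$ and $f(y)\le f(x)$, then $\langle\nabla f(x),y-x\rangle\le0$.*

Both statements concern restrictions to segments, so they hold in $\mathcal H$. All our estimates of linearization errors come from

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle=\int_0^1\langle\nabla f(x+t(y-x))-\nabla f(x),y-x\rangle\,dt,\qquad x,y\in C.\tag{1}$$

**Lemma 1** [3].

1. *If $\alpha_k,\beta_k\ge0$, $\alpha_{k+1}\le\alpha_k+\beta_k$ and $\sum\beta_k<\infty$, then $\{\alpha_k\}$ converges.*
2. (Opial) *If $\{\|x^k-z\|\}$ converges for every $z\in S$, and every weak sequential cluster point of $\{x^k\}$ lies in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

**Definition 2.** Let $C_R=\{x\in C:\|x-x^*\|\le R\}$. Let $G(R)=\sup_{C_R}\|\nabla f\|$, and let $L(R)\in[0,\infty]$ be the least Lipschitz constant of $\nabla f$ on $C_R$. The *growth exponents* of $f$ are

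$$\gamma_G=\limsup_{R\to\infty}\frac{\ln\max\{1,G(R)/R\}}{\sqrt{\ln R}},\qquad \gamma_L=\limsup_{R\to\infty}\frac{\ln\max\{1,L(R)\}}{\sqrt{\ln R}}.$$

These exponents do not depend on the choice of $x^*$. Since $G(R)\le\|\nabla f(x^*)\|+RL(R)$, we have $\gamma_G\le\gamma_L$. Both vanish for a Lipschitz gradient. The exponent $\gamma_G$ involves no local regularity: it vanishes whenever $C$ is bounded, or $G(R)=O(R\ln^qR)$ for some $q$.

The thresholds come from the next lemma.

**Lemma 2.** *Let $a,\theta,B,c>0$ with $\theta c^2<8a$. Every nondecreasing sequence $u_n\ge1$ satisfying*

$$u_{n+1}\le u_n+\theta\ln\left(1+Be^{c\sqrt{u_n}-an}\right)\qquad\forall n\ge0$$

*is bounded.*

*Proof.* Suppose that $w_n:=\sqrt{u_n}\to\infty$, and put $b_n=w_n/n$ for $n\ge1$. Since $\ln(1+Be^t)\le\ln(1+B)+t^+$, we have

$$w_{n+1}-w_n\le\frac{u_{n+1}-u_n}{2w_n}\le\frac\theta2\Big(c-\frac a{b_n}\Big)^++\frac{\theta\ln(1+B)}{2w_n}.$$

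By assumption, $\delta:=\sqrt{2\theta a}-\theta c/2>0$. For $b>0$, the inequality $b+\theta a/(2b)\ge\sqrt{2\theta a}$ gives $\frac\theta2(c-a/b)\le b-\delta$. Hence

$$(n+1)(b_{n+1}-b_n)=w_{n+1}-w_n-b_n\le-\min\{b_n,\delta\}+\frac{\theta\ln(1+B)}{2w_n}.$$

Choose $\varepsilon\in(0,\delta)$ with $2c\varepsilon<a$. For large $n$, the last fraction is at most $\varepsilon/2$. For such $n$,

$$b_n\ge\varepsilon\ \Rightarrow\ b_{n+1}\le b_n-\frac{\varepsilon}{2(n+1)},\qquad\quad b_n<\varepsilon\ \Rightarrow\ b_{n+1}\le2\varepsilon.$$

The harmonic series diverges, so $b_n\le2\varepsilon$ for all large $n$. Then $u_{n+1}-u_n\le\theta Be^{-(a-2c\varepsilon)n}$, which is summable. This contradicts $u_n\to\infty$. ∎

## 3 Main results

**Algorithm 1** (Algorithm GDA [14]).

**Step 0.** Take $x^0\in C$, $\lambda_0>0$ and $\sigma,\kappa\in(0,1)$. Put $k=0$.

**Step 1.** Compute $x^{k+1}=P_C(x^k-\lambda_k\nabla f(x^k))$. If

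$$f(x^{k+1})\le f(x^k)-\sigma\langle\nabla f(x^k),x^k-x^{k+1}\rangle,\tag{2}$$

put $\lambda_{k+1}=\lambda_k$. Otherwise put $\lambda_{k+1}=\kappa\lambda_k$.

**Step 2.** Increase $k$ by one and return to Step 1.

Iteration $k$ is *successful* if (2) holds, and *failed* otherwise. Let $F$ be the set of failed iterations, and put

$$g^k=\nabla f(x^k),\qquad s_k=\|x^{k+1}-x^k\|,\qquad d_k=\langle g^k,x^k-x^{k+1}\rangle,\qquad a=\ln\frac1\kappa.$$

**Remark 1.** By Proposition 1,

$$\lambda_k\langle g^k,x^{k+1}-z\rangle\le\langle x^k-x^{k+1},x^{k+1}-z\rangle\qquad\forall z\in C.\tag{3}$$

Thus, if $x^{k+1}=x^k$, then $x^k$ is stationary and the sequence stays constant. We therefore omit the stopping rule. Nonexpansiveness and (3) with $z=x^k$ give

$$s_k\le\lambda_k\|g^k\|,\qquad s_k^2/\lambda_k\le d_k\le\lambda_k\|g^k\|^2.\tag{4}$$

Expanding $\|x^k-z\|^2$ around $x^{k+1}$ and using (3), we get

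$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-s_k^2+2\lambda_kd_k-2\lambda_k\langle g^k,x^k-z\rangle\qquad\forall z\in C.\tag{5}$$

Finally, every failure multiplies the step size by $\kappa$, so

$$\sum_{k\in F}\lambda_k\le\frac{\lambda_0}{1-\kappa}.\tag{6}$$

**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1, with arbitrary $x^0,\lambda_0,\sigma,\kappa$.*

**(i)** *Suppose that $\{x^k\}$ is bounded, or that there are $\ell_0,\ell_1\ge0$ with*

$$\|\nabla f(x)-\nabla f(y)\|\le\ell_0+\ell_1\|x-y\|\qquad\forall x,y\in C.\tag{7}$$

*Then $\{f(x^k)\}$ converges, and every strong limit point of $\{x^k\}$ is stationary.*

**(ii)** *Suppose that $f$ is quasiconvex on $C$ and*

$$\gamma_G^2<\frac{16}3\ln\frac1\kappa\qquad\text{or}\qquad\gamma_L^2<8\ln\frac1\kappa.\tag{8}$$

*Then $\{x^k\}$ is bounded and converges weakly to a stationary point $\bar x$. Moreover, either $f(x^k)\to f^*$ and $\bar x\in S$, or the convergence is strong.*

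**(iii)** *If $f$ is pseudoconvex on $C$ and (8) holds, then $f(x^k)\to f^*$ and $\{x^k\}$ converges weakly to a solution.*

**(iv)** *For every choice of $\lambda_0,\sigma,\kappa$, statements (ii) and (iii) become false if either strict inequality in (8) is replaced by equality. This is so even for coercive $C^\infty$ functions on $C=\mathbb R$.*

*Proof.* Part (iv) is proved by Examples 1 and 2 in Section 4. We prove the rest in five steps.

*Step 1: convergence of the values under the assumptions of (i).* Put $e_k=(f(x^{k+1})-f(x^k))^+$, which vanishes for $k\notin F$. If the sequence lies in some $C_R$, then $e_k\le G(R)s_k\le G(R)^2\lambda_k$. If (7) holds and $\ell_1\lambda_k\le1$, then (1) and (4) give

$$f(x^{k+1})-f(x^k)\le-\frac{s_k^2}{\lambda_k}+\ell_0s_k+\frac{\ell_1}2s_k^2\le-\frac{s_k^2}{2\lambda_k}+\ell_0s_k\le\frac{\ell_0^2}2\lambda_k.$$

The condition $\ell_1\lambda_k\le1$ holds for all but finitely many $k\in F$. In both cases, (6) yields $\sum e_k<\infty$. By Lemma 1, $\{f(x^k)-f^*\}$ converges. Summing the increments of $f$, we also obtain

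$$\sigma\sum_{k\notin F}d_k\le f(x^0)-f^*+\sum_ke_k<\infty.\tag{9}$$

*Step 2: stationarity of the limit points.* Suppose that a strong limit point $\bar x$ is not stationary. By continuity, there are $z\in C$ and $r,\beta,K>0$ such that

$$\|g^k\|\le K,\qquad\|x^k-z\|\le K,\qquad\langle g^k,x^k-z\rangle\ge\beta$$

for all $k\in I:=\{k:\|x^k-\bar x\|\le r\}$.

The point $x^{k+1}$ minimizes $\langle g^k,y-x^k\rangle+\|y-x^k\|^2/(2\lambda_k)$ over $y\in C$. Compare it with $y=x^k+t\lambda_k(z-x^k)\in C$, where $t=\min\{1/\lambda_0,\beta/K^2\}$. With $\delta=t\beta/2$, we get

$$d_k\ge t\lambda_k\beta-\tfrac12t^2\lambda_kK^2\ge\delta\lambda_k\ge\frac\delta Ks_k\qquad\forall k\in I.\tag{10}$$

By (6), (9) and (10), $\sum_{k\in I}\lambda_k<\infty$. Hence $\sum_{k\in I}s_k<\infty$.

Given $\varepsilon\in(0,r/2)$, choose $j$ with $\|x^j-\bar x\|<\varepsilon$ and $\sum_{k\in I,\,k\ge j}s_k<\varepsilon$. By induction, every $k\ge j$ satisfies $\|x^k-\bar x\|<2\varepsilon$ and belongs to $I$. Therefore $x^k\to\bar x$ and $\sum_k\lambda_k<\infty$.

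By (1), (10) and the continuity of $\nabla f$ at $\bar x$, there are $\eta_k\to0$ such that, for large $k$,

$$f(x^{k+1})-f(x^k)\le-d_k+\eta_ks_k\le-(1-\eta_kK/\delta)\,d_k.$$

Thus all late iterations are successful, and $\inf_k\lambda_k>0$. This contradicts $\sum_k\lambda_k<\infty$ and proves (i).

*Step 3: convergence of bounded sequences when $f$ is quasiconvex.* Suppose that $\{x^k\}$ is bounded. By (4), (6) and (9), $\sum_kd_k<\infty$. Hence $\varepsilon_k:=2\sum_{i\ge k}\lambda_id_i\to0$. If $z\in C$ and $f(z)\le f(x^i)$ for all $i\ge k$, then (5) and Proposition 2 give

$$\|x^j-z\|^2\le\|x^k-z\|^2+\varepsilon_k\qquad\forall j\ge k.\tag{11}$$

In particular, $\{\|x^k-z\|\}$ converges for every $z\in S$. Let $f_\infty=\lim f(x^k)$.

Assume first that $f_\infty=f^*$. The sublevel sets of $f$ in $C$ are closed and convex, hence weakly closed. So every weak sequential cluster point lies in $S$, and Lemma 1 gives weak convergence to a solution.

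Assume now that $f_\infty>f^*$, and fix $v\in(f^*,f_\infty)$. The sequence is bounded and $f$ is continuous at $x^*$. Hence there is $t\in(0,1)$ such that

$$z^k:=(1-t)x^*+tx^k\in C\quad\text{satisfies}\quad f(z^k)\le v\qquad\forall k.$$

For large $k$ we may take $z=z^k$ in (11). The expression $\|x^j-z\|^2-\|x^k-z\|^2$ is affine in $z$, so this gives

$$t\|x^j-x^k\|^2\le\varepsilon_k+(1-t)\left(\|x^k-x^*\|^2-\|x^j-x^*\|^2\right)\qquad\forall j\ge k.$$

The right side tends to zero as $k\to\infty$, uniformly in $j\ge k$. Thus $\{x^k\}$ is a Cauchy sequence, and its limit is stationary by (i). For pseudoconvex $f$ this case cannot occur, since the limit would be a solution with value $f_\infty>f^*$.

It remains to prove that the sequence is bounded when $f$ is quasiconvex and (8) holds.

*Step 4: boundedness under the first condition in (8).* Let $k_0<k_1<\cdots$ be the failed iterations, and put $p_0=0$ and $p_{n+1}=k_n+1$. The iterations $p_n\le k\le k_n$ use the step size $\mu_n=\lambda_0\kappa^n$, and all but the last are successful. Define

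$$R_n=\max\Big\{e,\ \max_{k\le p_n}\|x^k-x^*\|\Big\}.$$

For $p_n\le k\le k_n$, the test (2) gives

$$f(x^k)-f^*+\sigma\sum_{i=p_n}^{k-1}d_i\le f(x^{p_n})-f^*\le R_nG(R_n).\tag{12}$$

Summing (5) with $z=x^*$, we obtain for the same $k$

$$\|x^k-x^*\|^2\le R_n^2+\frac{2\mu_n}\sigma R_nG(R_n).\tag{13}$$

If there are exactly $n$ failures, these estimates hold for all $k\ge p_n$, and we are done. So let $F$ be infinite.

Fix $c>\gamma_G$, and put $h(R)=e^{c\sqrt{\ln R}}$ and $q_n=\kappa^nh(R_n)$. There is $A>0$ with $G(R)\le ARh(R)$ for all $R\ge e$. We shall use the following property of $h$: for $B>0$ and $R\ge e$,

$$R\le R'\le R\,(1+Bh(R))^2\quad\Longrightarrow\quad h(R')\le e^{c^2}(1+B)^c\,h(R).\tag{14}$$

Indeed, $\sqrt{\ln R'}-\sqrt{\ln R}\le\ln(1+Bh(R))/\sqrt{\ln R}\le\ln(1+B)+c$.

Below, $B_1,B_2,\dots$ are positive constants independent of $n$. By (13), the points $x^{p_n},\dots,x^{k_n}$ lie within distance

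$$R_n':=R_n(1+B_1q_n)^{1/2},\qquad B_1=2\lambda_0A/\sigma,$$

of $x^*$. Since $q_n\le h(R_n)$, property (14) applies to $R_n'$. With (4), it gives $s_{k_n}\le\mu_nG(R_n')\le B_2q_nR_n'$. Consequently,

$$R_{n+1}\le R_n'+s_{k_n}\le R_n(1+B_3q_n)^{3/2}.\tag{15}$$

If $\gamma_G^2<16a/3$, we can choose $c^2<16a/3$. Then Lemma 2, with $u_n=\ln R_n$ and $\theta=3/2$, shows that $\{R_n\}$ is bounded.

*Step 5: boundedness under the second condition in (8).* Choose $c>\gamma_L$ with $c^2<8a$. Since $\gamma_G\le\gamma_L$, the estimates (12)–(15) remain valid, and we may again assume that $F$ is infinite. We have $L(R)=O(h(R))$, so (14) and (15) give

$$\Lambda_n:=L(R_{n+1})\le B_4h(R_n).$$

Let $k=k_n$. This iteration fails, so $s_k>0$. By (1) and (4),

$$(1-\sigma)s_k^2/\mu_n\le(1-\sigma)d_k<\Lambda_ns_k^2/2.$$

Hence $t:=(1-\sigma)/(\mu_n\Lambda_n)$ lies in $(0,1)$. Using (1) and (4) again,

$$f^*\le f\big(x^k+t(x^{k+1}-x^k)\big)\le f(x^k)-\frac{ts_k^2}{\mu_n}+\frac{\Lambda_nt^2s_k^2}2\le f(x^k)-\frac{ts_k^2}{2\mu_n}.$$

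Together with (12), this yields

$$s_k^2\le\frac{2\mu_n^2\Lambda_n}{1-\sigma}R_nG(R_n)\le(B_5q_nR_n)^2.$$

Therefore (15) improves to $R_{n+1}\le R_n'+s_k\le R_n(1+B_6q_n)$. Lemma 2 with $\theta=1$ shows that $\{R_n\}$ is bounded. This completes the proof of (ii) and (iii). ∎

**Remark 2.** A Lipschitz gradient satisfies (7) and has $\gamma_G=\gamma_L=0$. So Theorem 1 contains the main theorem of [14]. More generally, (7) holds whenever $\nabla f$ is bounded or uniformly continuous on $C$; in the latter case, subdivide the segment $[x,y]$. Condition (7) implies $\gamma_G=0$.

Inequality (11) is the usual quasi-Fejér estimate, as in [9, 14]. The alternative between optimality and strong convergence is known for the unconstrained gradient flow [5]. The classical argument for such strong convergence uses a ball inside a sublevel set. Here $C$ may have empty interior, and the moving point $z^k$ replaces that ball.

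**Remark 3.** The exponent $3/2$ in (15) arises because successful steps can also move away from $x^*$. This cannot happen if $f$ is convex, $C=\mathcal H$ and $\sigma\ge1/2$. In that case $s_k^2=\lambda_kd_k$, and a successful step has $d_k\le2(f(x^k)-f^*)\le2\langle g^k,x^k-x^*\rangle$. By (5), we may take $R_n'=R_n$ in Step 4. The condition $\gamma_G^2<8a$ then suffices, and Example 2 shows that it is sharp.

The growth restriction can be removed by rescaling the step size with quantities that the method has already computed. Dividing by the gradient norm is a classical safeguard (see [1]), and it controls the failed steps. We also divide by the excess of the function value, which controls the successful ones.

**Algorithm 2** (Rescaled GDA).

**Step 0.** Take $x^0\in C$, $\tau_0>0$ and $\sigma,\kappa\in(0,1)$. Put $M_{-1}=1$ and $k=0$.

**Step 1.** Compute

$$M_k=\max\{M_{k-1},\ \|\nabla f(x^k)\|,\ f(x^k)-f(x^0)\},\qquad\lambda_k=\tau_k/M_k,$$

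and $x^{k+1}=P_C(x^k-\lambda_k\nabla f(x^k))$. If (2) holds, put $\tau_{k+1}=\tau_k$. Otherwise put $\tau_{k+1}=\kappa\tau_k$.

**Step 2.** Increase $k$ by one and return to Step 1.

**Theorem 2.** *Statements (i)–(iii) of Theorem 1 hold for Algorithm 2 with condition (8) deleted.*

*Proof.* The step sizes are nonincreasing, and (3)–(6) still hold. Steps 1–3 above use only one further property of the step sizes: at the end of Step 2, $\inf\lambda_k>0$ because $F$ is finite. This remains true, since $\{x^k\}$ converges there and so $\{M_k\}$ is bounded. It therefore suffices to prove that $\{x^k\}$ is bounded when $f$ is quasiconvex.

By (4), $\lambda_kd_k\le\tau_k^2$. Hence $\sum_{k\in F}\lambda_kd_k\le\tau_0^2/(1-\kappa^2)$. Define $p_n$ as in Step 4. Over the successful iterations from $p_n$ to the next failure, or over all $k\ge p_n$ if there is none,

$$\sum\lambda_kd_k\le\frac{\tau_0\kappa^n}{\sigma}\cdot\frac{f(x^{p_n})-f^*}{M_{p_n}}\le\frac{\tau_0\kappa^n}{\sigma}\big(1+f(x^0)-f^*\big).$$

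Summing over $n$ gives $\sum_k\lambda_kd_k<\infty$. Now (5) with $z=x^*$ and Proposition 2 show that $\{x^k\}$ is bounded. ∎

In [14], the rate $O(1/k)$ is derived for unconstrained convex problems with a Lipschitz gradient. We extend it to constrained problems with Hölder gradients. The exponent below is the one obtained in [13] for a different step-size rule.

**Corollary 1.** *Let $f$ be convex on $C$, and let $\nabla f$ be Hölder continuous with exponent $\nu\in(0,1]$ on bounded subsets of $C$. Let $\{x^k\}$ be generated by Algorithm 1 under (8), or by Algorithm 2. Then*

$$\min_{i\le k}f(x^i)-f^*=O(k^{-\nu}).$$

*If $\nu=1$, only finitely many iterations fail and $f(x^k)-f^*=o(1/k)$.*

*Proof.* Put $\Delta_k=f(x^k)-f^*$. We have shown that the sequence lies in some $C_R$ and that $\sum d_k<\infty$. By convexity, $\Delta_k\le\langle g^k,x^k-x^*\rangle$, so (5) gives $\sum\lambda_k\Delta_k<\infty$. For Algorithm 2, $\{M_k\}$ is bounded.

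If $F$ is finite, then $\inf\lambda_k>0$. The sequence $\{\Delta_k\}$ is then summable and eventually nonincreasing, so $\Delta_k=o(1/k)$.

Let $H$ be a Hölder constant of $\nabla f$ on $C_R$. For $i\in F$, (1) and (4) give $(1-\sigma)s_i^2/\lambda_i<Hs_i^{1+\nu}$, that is,

$$s_i^{1-\nu}<\frac{H\lambda_i}{1-\sigma}.\tag{16}$$

For $\nu=1$, this forces $F$ to be finite. Suppose now that $\nu<1$ and $F$ is infinite. For $i\in F$, convexity, (1), (3) and (16) imply

$$\Delta_{i+1}\le\langle g^i,x^{i+1}-x^*\rangle+Hs_i^{1+\nu}\le\frac{Rs_i}{\lambda_i}+Hs_i^{1+\nu}=O(s_i^\nu)=O\big(\lambda_i^{\nu/(1-\nu)}\big).$$

If $i$ is the last failure before $k$, then $\lambda_i=O(\lambda_k)$. Thus $m_k:=\min_{j\le k}\Delta_j=O(\lambda_k^{\nu/(1-\nu)})$. Since the step sizes are nonincreasing, we also have $k\lambda_km_k\le\sum_j\lambda_j\Delta_j<\infty$. Combining these bounds gives $m_k=m_k^{1-\nu}m_k^\nu=O(k^{-\nu})$. ∎

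## 4 Examples

All examples concern Algorithm 1 and are verified analytically. The first two prove Theorem 1(iv). The others show the role of the remaining assumptions.

**Example 1** (the constant $16/3$ is sharp). Fix $\lambda_0,\sigma,\kappa$ and let $C=\mathbb R$. Put

$$\beta=\frac{3a}4,\qquad\rho=e^{\beta/3},\qquad y_n=e^{\beta n^2},\qquad z_n=e^{\beta(n+1/3)^2},\qquad\mu_n=\lambda_0e^{-an}.$$

Then $z_n/y_n=O(e^{an/2})$ and $y_{n+1}/z_n=O(e^{an})$. We construct a function for which the iterates are $y_0,-z_0,y_1,-z_1,\dots$ Let

$$f(x)=\int_0^xt\varphi(t)\,dt,\qquad\varphi=\frac1{\lambda_0}+\sum_{n\ge0}(\xi_n+\eta_n+\zeta_n),$$

where $\xi_n,\eta_n,\zeta_n$ are nonnegative $C^\infty$ functions chosen as follows.

- The function $\xi_n$ is supported in $(-\rho z_n,-\rho^{-1}z_n)$ and attains its maximum $(1+y_{n+1}/z_n)/\mu_n-1/\lambda_0$ at $-z_n$. Its support is so short that $\int|t|\xi_n(t)\,dt\le2^{-n-1}$.
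- The function $\eta_n$ is supported in $(\rho^{-1}y_n,\rho y_n)$ and attains its maximum $(1+z_n/y_n)/\mu_n-1/\lambda_0$ at $y_n$.
- We set $\zeta_n(t)=Ke^{2an}\zeta(t/y_n)$, where $\zeta\ge0$ is a fixed smooth function supported in $(\rho^{-2},\rho^{-1})$ with $\int t\zeta(t)\,dt=1$. The constant $K>0$ is chosen below.

The ratios $y_{n+1}/y_n$ and $z_{n+1}/z_n$ are at least $\rho^3$. So the supports are disjoint and locally finite, and $f\in C^\infty$. Since $f'(x)$ has the sign of $x$, the function is pseudoconvex with unique minimizer $0$. It is coercive because $f(x)\ge x^2/(2\lambda_0)$. By construction,

$$y_n-\mu_nf'(y_n)=-z_n,\qquad-z_n-\mu_nf'(-z_n)=y_{n+1}.$$

Moreover, $f(y_n)\ge Ke^{2an}y_n^2$, while

$$f(-z_n)+f'(y_n)(y_n+z_n)\le\frac{z_n^2}{2\lambda_0}+1+\frac{(y_n+z_n)^2}{\mu_n}=O(e^{2an}y_n^2),$$

with a constant independent of $K$. For $K$ large, every step from $y_n$ to $-z_n$ is therefore successful. The following step fails, since $f(y_{n+1})>f(y_n)\ge f(-z_n)$. Starting at $x^0=1$, the algorithm thus follows the announced sequence, and $|x^k|\to\infty$.

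The three functions with index $n$ have height $O(e^{2an})$ and vanish for $|t|\le\rho^{-2}e^{\beta n^2}$. Only indices $n\le\sqrt{(\ln R)/\beta}+O(1)$ contribute on $[-R,R]$. Hence

$$G(R)/R=O\Big(\exp\big(2a\sqrt{(\ln R)/\beta}\big)\Big),\qquad\gamma_G^2\le\frac{4a^2}\beta=\frac{16a}3.$$

Equality holds by Theorem 1(ii).

**Example 2** (the constant $8$ is sharp). Let $C=\mathbb R$, $b=\sqrt{a/2}$ and

$$f(x)=\int_0^xt\varphi(t)\,dt,\qquad\varphi(t)=\exp\Big(4b\sqrt{\tfrac12\ln(e^2+t^2)}\Big).$$

Since $0\le t\varphi'(t)\le2b\varphi(t)$, we have $\varphi\le f''\le(1+2b)\varphi$. Thus $f$ is even, $C^\infty$ and strongly convex, and $\gamma_G^2=\gamma_L^2=16b^2=8a$.

Choose $w\ge0$ with $\lambda_0e^{2bw}\ge2e^{b^2}$, and any $x^0$ with $|x^0|\ge e^{w^2}$. We claim that

$$\lambda_n=\lambda_0e^{-2b^2n},\qquad\ln|x^n|\ge(bn+w)^2\qquad\forall n\ge0.$$

If this holds for $n$, then

$$\lambda_n\varphi(x^n)\ge\lambda_0e^{-2b^2n+4b(bn+w)}\ge2E_n,\qquad E_n:=e^{b^2+2b(bn+w)}>1.$$

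So $|x^{n+1}|=(\lambda_n\varphi(x^n)-1)|x^n|\ge E_n|x^n|$. The value of $f$ increases, the iteration fails, and the claim follows for $n+1$. The algorithm therefore diverges from every sufficiently distant starting point.

In the next two examples, $\lambda_0=1$, and $\psi$ is a $C^\infty$ function supported in $(-1,1)$ with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$.

**Example 3** (continuity of the gradient is needed). On $C=[-1,1]$, let

$$f(x)=x-\sum_{k\ge0}(1-2^{-k-1})\,w_k\,\psi\Big(\frac{x-2^{-k}}{w_k}\Big),\qquad w_k=4^{-k-1}.$$

The summands have disjoint supports, and $f(x)=x+O(x^2)$ near $0$. So $f$ is differentiable with $f'(0)=1$. Its derivative is positive and bounded, hence $f$ is pseudoconvex and $\gamma_G=0$. We have $f(2^{-k})=2^{-k}$ and $f'(2^{-k})=2^{-k-1}$. From $x^0=1$, all iterations are successful and $x^k=2^{-k}$. The limit $0$ is not stationary.

**Example 4** (without quasiconvexity, no unbounded growth rate suffices). Let $\Gamma$ be any nondecreasing function with $\Gamma(R)\to\infty$, and let $C=\mathbb R$. Choose integers $N_n\ge\kappa^{-n}$ and put

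$$l_n=\sqrt{\kappa^nN_n},\qquad v_0=0,\qquad y_n=v_n+l_n,\qquad v_{n+1}=y_n+1.$$

We take each $N_n$ so large that $\Gamma(y_n-1)\ge2+\kappa^{-n}$. Let $f_0\ge-3$ be a smooth function with $|f_0'|\le2$ that equals $-3$ on $(-\infty,-3]$ and decreases affinely from $1$ to $0$ on each $[v_n,y_n]$. Define

$$f(x)=f_0(x)-\sum_{n\ge0}\Big(\kappa^{-n}-\frac1{l_n}\Big)w_n\,\psi\Big(\frac{x-y_n}{w_n}\Big),\qquad w_n=\frac{\kappa^n}{2l_n}.$$

The added terms have disjoint supports in $(0,\infty)$ and size at most $1/2$, and $f_0\ge-2$ there. So $f$ attains its minimum $-3$. Also, $|f'(x)|\le\Gamma(|x|)$ for large $|x|$.

From $v_n$ with step size $\kappa^n$, the algorithm makes $N_n$ successful steps of length $\kappa^n/l_n$ and reaches $y_n$. There $f'(y_n)=-\kappa^{-n}$, so it moves to $v_{n+1}$ and fails. Starting at $x^0=0$, the values $f(x^k)$ equal each of $0$ and $1$ infinitely often.

**Example 5** (weak convergence cannot be improved). Hundal [6] constructed two intersecting closed convex sets $C,D\subset\ell_2$ and a starting point for which alternating projections do not converge in norm. Take $f=\frac12\operatorname{dist}^2(\cdot,D)$, $\lambda_0=1$ and $\sigma=1/2$. The function is convex, and $\nabla f=\mathrm{Id}-P_D$ is $1$-Lipschitz. By (1) and (4), every iteration is successful, so $x^{k+1}=P_CP_Dx^k$. Strong convergence can therefore fail in Theorem 1(iii).

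## 5 Applications to machine learning

We consider two models studied in [14], with an $\ell_p$ penalty of weight $\alpha>0$. In general, their gradients are then not globally Lipschitz.

### 5.1 Supervised feature selection

Let $Q$ be a positive semidefinite redundancy matrix, and let $r\in\mathbb R^m$ be a relevance vector with positive entries. For $1<p<2$, consider

$$f(w)=\frac{w^\top Qw+\alpha\sum_j|w_j|^p}{r^\top w}$$

on the unit simplex. This is a continuously differentiable convex function divided by a positive linear one, so it is pseudoconvex. The feasible set is bounded, so $\gamma_G=0$. By Theorem 1, Algorithm 1 converges to an optimal score vector for every choice of its parameters.

### 5.2 Multi-variable logistic regression

Given data $(u_i,b_i)\in\mathbb R^m\times\{-1,1\}$ and $p>1$, consider

$$f(x)=\sum_{i=1}^N\ln\left(1+e^{-b_i\langle u_i,x\rangle}\right)+\alpha\sum_{j=1}^m|x_j|^p$$

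on any nonempty closed convex set. The function is strictly convex and coercive, so there is a unique solution.

For $1<p<2$, we have $G(R)=O(R)$, and the gradient is $(p-1)$-Hölder on bounded sets. Algorithm 1 converges to the solution, and the error of its best value is $O(k^{-(p-1)})$.

For $p>2$ and $C=\mathbb R^m$, we have $\gamma_G=\infty$, so (8) fails. Algorithm 2 still converges to the solution, with $f(x^k)-f^*=o(1/k)$.

## 6 Conclusion

The convergence of Algorithm GDA for quasiconvex programming requires neither a Lipschitz gradient nor finite dimension. A continuous gradient with $\gamma_G^2<\frac{16}3\ln\frac1\kappa$ suffices, and so does $\gamma_L^2<8\ln\frac1\kappa$. Divergence can occur at either threshold. Rescaling the step size removes the growth restriction without any extra evaluation of the function, the gradient or the projection.
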